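# Cheeger's Constant and Lipschitz Images of Convex Bodies: A Converse for Gromov Hyperbolic Domains in $\mathbf R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheeger's constant on a non-convex set can be bounded by carrying paths over from a convex set with a measure-preserving map. We ask when such a map exists, if it may fold and the convex set may have higher dimension. Let $S\subset\mathbf R^n$ be a bounded domain that is Gromov hyperbolic in its quasihyperbolic metric, for example any bounded simply connected planar domain. Maps into $S$ are required to be Lipschitz for the inner metric. For each $m\ge n$, we show that $S$ is a measure-preserving Lipschitz image of the $m$-dimensional cube if and only if it satisfies the isoperimetric inequality of dimension $m$. The best Lipschitz constant is comparable to the reciprocal of the isoperimetric constant. If we allow isotropic convex bodies of all dimensions and an arbitrarily small error in total variation, it is comparable to the reciprocal of the geometric Cheeger constant of $S$.

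## 1. Introduction.

A Lipschitz map that carries one probability measure to another also carries isoperimetric inequalities. For applications to Markov chains, see Abbasi-Yadkori et al. (2016) and Andrieu et al. (2022). Such maps are usually constructed under convexity or regularity assumptions on the target. Caffarelli (2000) and Kim and Milman (2012) treated log-concave targets, and Fonseca and Parry (1992) treated certain star-shaped domains. Vempala and Wibisono (2026) analysed non-convex sampling without a map, assuming isoperimetry and a volume growth condition instead.

Our starting point is Yuen (1997). His Corollary 2.3 bounds Cheeger's constant for a chain on $S\subset\mathbf R^n$ by pulling back straight paths through a bijection, with controlled Jacobian, from $S$ onto a convex subset of $\mathbf R^n$. He points out that suitable paths need not exist, and finds the maps in his examples by hand. For a V shape of size $a$ his bound has order $a^{-1}$. For a crescent his map is not Lipschitz, and the bound drops to order $a^{-4}$.

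The path argument needs neither injectivity nor equal dimensions (Proposition 1.1). This suggests a question. *Which sets are measure-preserving Lipschitz images of convex bodies, and how many dimensions does the body need?* We answer it for bounded Gromov hyperbolic domains: isoperimetry is the only obstruction. It determines the least dimension exactly, and the least Lipschitz constant up to a constant factor. The crescent, for instance, is an image of a three-dimensional cube but of no planar convex body.

The closest earlier results that we know of are the following.

- On the line, Bobkov and Houdré (1997) showed that a measure has positive Cheeger constant exactly when it is a Lipschitz image of the two-sided exponential law.
- Buckley and Koskela (1995) showed that, under a separation property, the Sobolev–Poincaré inequality of dimension $n$ forces a domain in $\mathbf R^n$ to be a John domain. We use their type of test function. Our main concern is $m>n$, which allows cusps and narrow passages.
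- Badger and Schul (2025) used nested cube packings to cover the leaves of a tree of sets by a Lipschitz image of a subset of $[0,1]^m$. We also use nested cubes, but we must use up the whole cube and prescribe the image measure exactly.

Sections 1.1 and 1.2 give the definitions and the easy direction. Section 2 constructs the maps, and Section 3 contains examples.

### 1.1. *Basic notations.*

Throughout, $S$ is a bounded connected open subset of $\mathbf R^n$ with $n\ge2$, and $\pi$ is the uniform distribution on $S$. We write $|A|$ for volume and $I=[0,1]$. The *inner distance* $d_S(x,y)$ is the infimum of the lengths of curves joining $x$ to $y$ in $S$.

For an integer $m\ge n$ put $m'=m/(m-1)$, and put $\infty'=1$. Let $h_m(S)$ be the largest $h\ge0$ such that

$$h\,\inf_{c\in\mathbf R}\|u-c\|_{L^{m'}(\pi)}\le\int|\nabla u|\,d\pi \tag{1}$$

for all bounded locally Lipschitz $u$ on $S$. This is the functional form of the relative isoperimetric inequality of dimension $m$, and $h_\infty(S)$ is the geometric Cheeger constant. The constant $h_m(S)$ is nondecreasing in $m$. Every convex body $K\subset\mathbf R^m$ has $h_m(K)>0$ (see Maz'ya (2011)).

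A map $f$ from a convex body $K$ to $S$ is called *$L$-Lipschitz* if it is defined almost everywhere and $d_S(f(x),f(y))\le L|x-y|$ on its domain. It then extends to an $L$-Lipschitz map of all of $K$ into $\bar S$, in the Euclidean sense. The *law* of a map is the image of the uniform distribution on its domain. Define

$$L_m(S)=\inf\{L:\text{ some $L$-Lipschitz } f:I^m\to S\text{ has law }\pi\}.$$

A convex body is *isotropic* if its uniform distribution has mean zero and identity covariance. Let $L_\infty(S)$ be the infimum of those $L$ with the following property: for every $\varepsilon>0$ there are an isotropic convex body $K$, of any dimension, and an $L$-Lipschitz $f:K\to S$ whose law is within $\varepsilon$ of $\pi$ in total variation. We use $\inf\emptyset=1/0=\infty$.

The quasihyperbolic metric of $S$ has length element $|dx|/\operatorname{dist}(x,\partial S)$. We call $S$ *$\delta$-hyperbolic* if geodesic triangles in this metric are $\delta$-thin. Simply connected planar domains are $\delta$-hyperbolic with a universal $\delta$, by Koebe's theorem. Finitely connected planar domains, and quasiconformal images of balls in $\mathbf R^n$, are $\delta$-hyperbolic for some $\delta$. We shall use three known results.

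**(A)** If $S$ is $\delta$-hyperbolic and $z$ lies on a quasihyperbolic geodesic from $x$ to $y$, then every curve from $x$ to $y$ in $S$ comes within distance $C(n,\delta)\operatorname{dist}(z,\partial S)$ of $z$ (Bonk et al. (2001), Balogh and Buckley (2003)).

**(B)** If $S$ is bounded and $\delta$-hyperbolic, then $W^{1,\infty}(S)$ is dense in $W^{1,1}(S)$ (Koskela et al. (2017)).

**(C)** There is a universal $c>0$ such that $h_\infty(K)\ge c$ for every isotropic convex body $K$. This is the Kannan–Lovász–Simonovits conjecture, proved in recent preprints; see Bizeul et al. (2026). We use it only for lower bounds on $L_\infty$.

### 1.2. *What a map from a convex body gives.*

Let $B$ be the unit ball of $\mathbf R^n$. Consider the chain $P$ that proposes a uniform point of $x+B$ and moves there if that point lies in $S$. Its Cheeger's constant is

$$k=\inf_{0<\pi(A)<1}\frac{\int_AP(x,A^c)\,\pi(dx)}{\pi(A)\pi(A^c)}.$$

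The next proposition is Yuen's argument with one random point inserted in each step.

**Proposition 1.1.** Let $K\subset\mathbf R^m$ be a convex body of diameter $D$, and let $f:K\to S$ be $L$-Lipschitz with law $\pi$. With $b=\lceil 2LD\rceil$,

$$k\ge\frac{|S|}{|B|\,(2b)^{m+1}}.$$

**Proof.** Let $X,Y$ be independent and uniform in $K$. Put $\eta_i=X+i(Y-X)/b$ and $x_i=f(\eta_i)$ for $0\le i\le b$. One of the coefficients of $X,Y$ in $\eta_i$ is at least $1/2$, so the law of $x_i$ is at most $2^m\pi$. Also $|x_i-x_{i-1}|\le1/2$.

The set $\eta_i+(K-\eta_i)/b$ is mapped into $x_i+\frac12B$, so this ball has $\pi$-measure at least $b^{-m}$. Choose $z_i$ uniformly in $S\cap(x_i+\frac12B)$. Each of $(x_{i-1},z_i)$ and $(z_i,x_i)$ then has law at most $(2b)^m|B||S|^{-1}\pi(dx)P(x,dy)$. If $x_0\in A$ and $x_b\in A^c$, one of these $2b$ steps leads from $A$ to $A^c$. A union bound finishes the proof. ∎

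**Proposition 1.2.** If $S$ is $\delta$-hyperbolic, then $L_m(S)\ge h_m(I^m)/h_m(S)$ for finite $m\ge n$, and $L_\infty(S)\ge c/h_\infty(S)$ with $c$ as in (C).

**Proof.** By (B) and truncation, it suffices to check (1) for $u\in W^{1,\infty}(S)$. Such a function is Lipschitz for $d_S$. Its pointwise Lipschitz constant $\operatorname{lip}u$ is bounded and equals $|\nabla u|$ almost everywhere.

If $f:K\to S$ is $L$-Lipschitz with law $\nu$, then $u\circ f$ extends to a Lipschitz function on $K$, and $|\nabla(u\circ f)|\le L(\operatorname{lip}u)\circ f$ almost everywhere. Hence

$$h_m(K)\inf_c\|u-c\|_{L^{m'}(\nu)}\le L\int\operatorname{lip}u\,d\nu. \tag{2}$$

For finite $m$, take $\nu=\pi$. For $m=\infty$, use (C) and let $\nu\to\pi$ in total variation. ∎

## 2. Upper Bound for the Lipschitz Constant.

In this section $S$ is $\delta$-hyperbolic, and we reverse both inequalities of Proposition 1.2. We may assume $h_m(S)>0$. Since $L_m$ and $1/h_m$ scale in the same way, we also assume $|S|=1$. We first write $\pi$ as a mixture of simple pieces arranged in a tree, and then map a convex body onto that arrangement.

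### 2.1. *A tree of strips.*

Constants in this subsection depend only on $n$ and $\delta$.

Fix a Whitney triangulation of $S$, obtained in the usual way by subdividing Whitney cubes. It is a locally finite face-to-face triangulation by closed $n$-simplices $e$, whose diameters $r_e$ satisfy $r_e\asymp\operatorname{dist}(e,\partial S)$ and $|e|\asymp r_e^n$.

Join two simplices when they share a facet. The resulting graph $\mathcal G$ has degree $n+1$, and neighbours have comparable diameters. With its graph distance $d$, it is quasi-isometric to $S$ with the quasihyperbolic metric.

**Lemma 2.1.** Let $n\le m\le\infty$. There is a rooted spanning tree of $\mathcal G$ such that the union $S_e$ of $e$ and its descendants satisfies

$$|S_e|^{1/m'}\le Cr_e^{n-1}/h_m(S)\qquad\text{for every }e.$$

**Proof.** We use standard facts about hyperbolic spaces from Bridson and Haefliger (1999, III.H.1). Put $(x|y)_o=\frac12(d(x,o)+d(y,o)-d(x,y))$, where a point of $S$ stands for a simplex containing it. Since $\mathcal G$ is hyperbolic, there is an integer $\delta_1=\delta_1(n,\delta)\ge1$ such that

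$$(x|y)_o\ge\min\{(x|z)_o,(z|y)_o\}-\delta_1$$

for all $x,y,z,o$.

*Choice of the root.* Fix a simplex $e_0$ and let

$$H(e)=\int\big(d(e,y)-d(e_0,y)\big)\,\pi(dy).$$

Finitely many simplices carry $3/4$ of the mass, so $H(e)\to\infty$ as $d(e,e_0)\to\infty$. Let $o$ minimize $H$, and put $R=4\delta_1$. We claim that

$$\pi\{y:(x|y)_o<R\}\ge1/3\qquad\text{for every }x. \tag{3}$$

This is clear if $d(o,x)<R$. Otherwise let $z$ be the vertex at distance $R$ from $o$ on a geodesic to $x$. If $(x|y)_o\ge R$, then $(z|y)_o\ge R-\delta_1$, and so

$$d(z,y)-d(o,y)=R-2(z|y)_o\le-R/2.$$

For all other $y$ this difference is at most $R$. Now $H(z)\ge H(o)$ gives (3).

Take a shortest-path tree rooted at $o$.

*A separating ball.* Let $x\in S_e$ and $(x|y)_o<R$. Since $e$ lies on a geodesic from $o$ to $x$, we have $(x|y)_e\le(x|y)_o<R$. Thus $e$ is within bounded distance of a geodesic of $\mathcal G$ from $x$ to $y$. By stability of quasi-geodesics, a quasihyperbolic geodesic from $x$ to $y$ contains a point at bounded quasihyperbolic distance from $e$. That point is within Euclidean distance $Cr_e$ of both $e$ and $\partial S$.

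By (A), every curve from $x$ to $y$ in $S$ therefore meets a closed ball $Z$ of radius $Cr_e$ that depends only on $e$. By (3), these pairs $(x,y)$ have $\pi\otimes\pi$-measure at least $|S_e|/3$.

Form a set $A$ by including each component of $S\setminus Z$ independently with probability $1/2$. Unless both points of such a pair lie in $Z$, exactly one of them lies in $A$ with probability $1/2$. Hence some choice of $A$ satisfies

$$|S_e|/3-|Z|\le4|A|(1-|A|). \tag{4}$$

*Test functions.* Write $h=h_m(S)$. Applying (1) to a bump function inside $e$ gives $r_e^{n/m'}\le Cr_e^{n-1}/h$. Next take

$$u=\mathbf 1_A\min\{1,\operatorname{dist}(\cdot,Z)/r_e\}.$$

This function is locally Lipschitz on $S$. It has $\int|\nabla u|\le Cr_e^{n-1}$, and it differs from $\mathbf 1_A$ on a set of volume at most $Cr_e^n$. So (1) gives

$$\tfrac12\min\{|A|,1-|A|\}^{1/m'}\le\inf_c\|\mathbf 1_A-c\|_{m'}\le Cr_e^{n-1}/h.$$

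Together with (4) and $|Z|\le Cr_e^n$, this proves the lemma. ∎

We shall repeatedly use the following folds of $I$. For $\lambda\in I$, put

$$g_\lambda(y)=\begin{cases}|2y-\lambda|,&y\le\lambda,\\ y,&y\ge\lambda.\end{cases}$$

Each $g_\lambda$ preserves Lebesgue measure, and $g_\lambda(y)$ is Lipschitz in $(\lambda,y)$. Also $g_0(y)=y$ and $g_1(y)=|2y-1|$.

The coordinates of $u\in I^{n-1}$ cut $I$ into $n$ consecutive gaps, of lengths $\gamma_1(u),\dots,\gamma_n(u)$. Given a facet of the triangulation with ordered vertices $(x_1,\dots,x_n)$, we call the map $p(u)=\sum\gamma_i(u)x_i$ a *port*. A *strip* from a port $p$ to a port $\tilde p$ is a Lipschitz map $\Psi:I\times I^{n-1}\to S$ with $\Psi(0,\cdot)=p$ and $\Psi(1,\cdot)=\tilde p$.

Strips can be reversed and concatenated in the first variable. The law of a concatenation is the mixture of the laws, weighted by the time given to each strip.

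**Lemma 2.2.** Any two ports on facets of $e$ are joined by a $Cr_e$-Lipschitz strip whose law is uniform on $e$.

**Proof.** Order the vertices of $e$ as $x_0,\dots,x_n$. Use the $n+1$ gaps cut out by the coordinates of $(t,u)$ as barycentric coordinates in $e$. This gives a strip with uniform law from the port $(x_1,\dots,x_n)$ to the port $(x_0,\dots,x_{n-1})$. By repeating it we reach every facet.

It remains to exchange two vertices, say the $i$th and $j$th, of a port $p$. Going along the above strip and back gives a strip $\Psi$ from $p$ to $p$ with uniform law. It depends on $u$ only through $\gamma=\gamma(u)$, which is uniform on the standard simplex.

Since $g_1(y)=g_1(1-y)$, the families $g_\lambda(y)$ and $g_\lambda(1-y)$ combine into a Lipschitz homotopy $\zeta_t$ from $y$ to $1-y$ through measure-preserving maps. Let $T_t$ replace $(\gamma_i,\gamma_j)$ by

$$\big(s\,\zeta_t(\gamma_i/s),\ s-s\,\zeta_t(\gamma_i/s)\big),\qquad s=\gamma_i+\gamma_j,$$

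with no change when $s=0$. Each $T_t$ preserves the uniform distribution on the simplex. By homogeneity, $T_t\gamma$ is Lipschitz in $(t,\gamma)$. Thus $\Psi(t,T_t\gamma)$ performs the exchange. A bounded number of these moves joins any two ports. ∎

Choose a port $p_e$ on a facet of each $e$. Let $e^*$ be the parent of $e$, with $o^*=o$. Let $\Psi_o$ be a strip from $p_o$ to itself given by Lemma 2.2. For $e\ne o$, let $\Psi_e$ run from $p_{e^*}$ to a port on the common facet inside $e^*$, and then to $p_e$ inside $e$.

Each simplex is used at least once and at most $n+2$ times. Divide its volume equally among these uses. Let $w_e$ be the total volume assigned to $\Psi_e$, and give the parts of $\Psi_e$ times proportional to their shares. Then

$$w_e\asymp r_e^n,\qquad\operatorname{Lip}\Psi_e\le Cr_e,\qquad\sum_ew_e\operatorname{law}(\Psi_e)=\pi. \tag{5}$$

Let $v_e$ be the sum of the weights of $e$ and its descendants. Since $v_e\le C|S_e|$, Lemma 2.1 gives

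$$v_e^{1/m'}\le\Lambda\,w_e/r_e,\qquad\Lambda=C/h_m(S). \tag{6}$$

### 2.2. *Cubes of fixed dimension.*

Let $n\le m<\infty$. Constants may now depend on $m$ as well.

**Theorem 2.3.** For every bounded $\delta$-hyperbolic domain $S\subset\mathbf R^n$ and every integer $m\ge n$,

$$\frac{h_m(I^m)}{h_m(S)}\le L_m(S)\le\frac{C(n,m,\delta)}{h_m(S)}.$$

We shall give each $e$ a region of the cube of volume $v_e$. Outer layers of total volume $w_e$ are mapped through $\Psi_e$, and the rest goes to the children. If the region has surface area $O(v_e^{1/m'})$, then (6) makes the layers thick enough. The difficulty is to keep this bound on the surface area through infinitely many divisions, while keeping all volumes exact.

All cubes below are closed and parallel to the axes. Call a finite family of cubes *lacunary* if its sides $s_1\ge s_2\ge\cdots$ satisfy $s_{i+2^m}\le s_i/2$. A *$\tau$-stock* is a family of cubes with disjoint interiors and sides at least $\tau$ that is a union of two lacunary families, possibly empty. Summing geometric series shows that a stock of volume $V$ satisfies

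$$\sum s^{m-1}\le2^{m+2}V^{1/m'}. \tag{7}$$

To *halve* a cube is to cut it into $2^m$ equal cubes.

**Lemma 2.4.** Consider a $\tau$-stock of volume $V$.

(a) Let $0<W<V$. After repeatedly halving some cubes of side at least $2\tau$, the stock can be divided into two $\tau$-stocks whose volumes are within $(2\tau)^m$ of $W$ and $V-W$.

(b) Put $C_0=5m2^{m+2}$. Suppose that $\rho>0$, $W\ge C_0\rho^m$ and $V-W\ge C_0\rho V^{1/m'}$. Then, for some $t\ge\rho$, discarding some cubes and reducing the sides of the others by $t$ about their centres gives a $\rho$-stock of volume exactly $W$.

**Proof.** (a) By symmetry assume $W\le V/2$. One of the two lacunary families has volume at least $W$. List it in decreasing order as $Q_1,Q_2,\dots$, and choose $j$ with

$$\sum_{i>j}|Q_i|<W\le\sum_{i\ge j}|Q_i|.$$

We divide $Q_j$ into two families $\mathcal A$ and $\mathcal B$, aiming to give $\mathcal A$ the volume $W-\sum_{i>j}|Q_i|$. Start with $Q_j$ as the current cube. While the current cube has side at least $2\tau$, halve it. Put in $\mathcal A$ as many of the pieces as the target allows, up to $2^m-1$. Make one further piece current, and put the rest in $\mathcal B$. Put the final current cube in $\mathcal B$.

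The volume still needed never exceeds that of the current cube, so the final error is less than $(2\tau)^m$. Each of $\mathcal A,\mathcal B$ has at most $2^m$ cubes of each size, and is therefore lacunary.

Moreover $\{Q_i:i<j\}\cup\mathcal B$ is lacunary. Indeed, either $\mathcal B=\{Q_j\}$, or all sides in $\mathcal B$ are at most half the side of $Q_j$. The first stock is $\mathcal A\cup\{Q_i:i>j\}$. The second is $\{Q_i:i<j\}\cup\mathcal B$ together with the untouched lacunary family.

(b) Choose $t_0$ with $\sum(s-t_0)_+^m=W$. By (7), $V-W\le m2^{m+2}t_0V^{1/m'}$, so $t_0\ge5\rho$.

Subtracting the same positive number from all sides preserves lacunarity among those that stay positive. Hence the cubes with $0<s-t_0<\rho$ contribute at most $2^{m+2}\rho^m<W$ to the sum. Keep the cubes with $s-t_0\ge\rho$; there is at least one.

For these cubes, $\sum(s-t)^m$ lies in $[W-2^{m+2}\rho^m,W]$ at $t=t_0$. At $t=t_0-4\rho$ it is larger by at least $(4\rho)^m\ge2^{m+2}\rho^m$. Some intermediate $t$ gives exactly $W$. ∎

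We next prescribe boundary values that are unaffected by halving. Let $M$ be the $(n-1)\times m$ matrix with entries $M_{ij}=j^{\,i-1}$, and let $\mathbf T=(\mathbf R/\mathbf Z)^{n-1}$. Any $n-1$ columns of $M$ are independent, and $m-1\ge n-1$. A surjective homomorphism of tori preserves Haar measure, so

$$y\mapsto My\in\mathbf T\ \text{ has uniform law on every translate of a facet of }I^m. \tag{8}$$

Let $z$ be the 1-periodic function equal to $|2\theta-1|$ on $I$. Then $g_1(z(\theta))=z(2\theta)$. We may therefore define a continuous family by

$$z_{j+\lambda}(\theta)=g_\lambda(z(2^j\theta)),\qquad j=0,1,2,\dots,\quad\lambda\in I.$$

Applied to each coordinate, $z_\lambda$ maps $\mathbf T$ to $I^{n-1}$ with uniform law for every $\lambda\ge0$. It is $C2^\lambda$-Lipschitz in $\theta$ and $C$-Lipschitz in $\lambda$.

For a cube $Q=x_0+sI^m$ with $s\ge\tau$, put

$$\omega_Q^\tau(x)=z_j\big(M(x-x_0)/s\big),\qquad j=\lfloor\log_2(s/\tau)\rfloor.$$

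This map is $C/\tau$-Lipschitz. If $s\ge2\tau$ and $\tilde Q$ is obtained by halving $Q$, then, since $M$ has integer entries,

$$\omega_{\tilde Q}^\tau=\omega_Q^\tau\quad\text{on }\tilde Q. \tag{9}$$

**Lemma 2.5.** Let $Q$ have side $s\ge\tau$.

(a) There is a $C/\tau$-Lipschitz map $F:Q\to I\times I^{n-1}$ with uniform law that equals $(0,\omega_Q^\tau)$ on $\partial Q$.

(b) Let $\tilde\tau\asymp\tau$, and let $\tilde Q$ be a concentric cube of side $\tilde s$, where $\tilde\tau\le\tilde s\le s-\tau$. There is a locally $C/\tau$-Lipschitz map $F:Q\setminus\operatorname{int}\tilde Q\to I\times I^{n-1}$ with uniform law that equals $(0,\omega_Q^\tau)$ on $\partial Q$ and $(1,\omega_{\tilde Q}^{\tilde\tau})$ on $\partial\tilde Q$.

**Proof.** (a) By (9), we may halve $Q$ until all sides lie in $[\tau,2\tau)$ and treat the pieces separately. After rescaling, $Q=I^m$ and $j=0$. We use a conditional distribution function, as in the Knothe–Rosenblatt rearrangement.

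For $0\le t\le1/2$, let $N(t,\cdot)$ be the density on $\mathbf T$ of the image under $M$ of Lebesgue measure on $[t,1-t]^m$. Then $N(0,\cdot)=1$ and $N(1/2,\cdot)=0$.

The distributional derivatives of $N$, in $t$ and along each column of $M$, are signed sums of images of the surface measures of facets of $[t,1-t]^m$. By (8), each such image has density at most 1. The columns span $\mathbf R^{n-1}$, so $N$ has a $C$-Lipschitz version. Put

$$F(x)=\big(1-N(\operatorname{dist}(x,\partial I^m),Mx),\ z_0(Mx)\big).$$

Given $Mx=\theta$ in $\mathbf T$, the distance to the boundary has the continuous survival function $N(\cdot,\theta)$. So the first coordinate of $F$ is uniform and independent of $\theta$. Thus $F$ has uniform law, and it has the required boundary values.

(b) Take the common centre to be $0$. Put $\sigma=2\|x\|_\infty$ and $y=x/\sigma+(\frac12,\dots,\frac12)$. For $x$ uniform between the two cubes, $y$ is uniform on $\partial I^m$ and independent of $\sigma$.

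Let $\lambda(\sigma)$ be affine, with $\lambda(s)=\lfloor\log_2(s/\tau)\rfloor$ and $\lambda(\tilde s)=\lfloor\log_2(\tilde s/\tilde\tau)\rfloor$. Put

$$F(x)=\Big(\frac{s^m-\sigma^m}{s^m-\tilde s^m},\ z_{\lambda(\sigma)}(My)\Big).$$

The boundary values are correct, and the law is uniform by (8).

The derivative in $\sigma$ of the first coordinate has size at most $m/(s-\tilde s)\le m/\tau$. Concavity of the logarithm gives $2^{\lambda(\sigma)}\le C\sigma/\tau$, and $y$ is locally $C/\sigma$-Lipschitz. Finally,

$$|\lambda'|\le\frac{\log_2(s/\tilde s)+C}{s-\tilde s}\le\frac C\tau.$$

These estimates give the Lipschitz bound. ∎

**Proof of Theorem 2.3.** The lower bound is Proposition 1.2. For the upper bound, put $\tau_e=\varepsilon r_e/\Lambda$, where $\varepsilon>0$ is a small constant. From (6) and $w_e\le v_e$,

$$\tau_ev_e^{1/m'}\le\varepsilon w_e,\qquad\tau_e^m\le\varepsilon^mw_e. \tag{10}$$

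Each of $r_e,\tau_e,w_e$ changes by a bounded factor from parent to child.

We successively modify a continuous map $I^m\to S$. Say that a $\tau$-stock *carries* the port $p$ if the current map equals $p\circ\omega_Q^\tau$ on each of its cubes $Q$. By (9), the division in Lemma 2.4(a) preserves this property without changing the map.

*Peeling.* Suppose a $\tau$-stock of volume $V$ carries $p$. Let $\Psi$ be a strip from $p$ to $\tilde p$, and let $\tilde\tau\asymp\tau$. Let $W$ either satisfy the hypotheses of Lemma 2.4(b) with $\rho=\max\{\tau,\tilde\tau\}$, or be $0$. In the first case apply that lemma, and in the second discard every cube. Redefine the map as follows.

- On each discarded cube use $\Psi\circ F$, with $F$ from Lemma 2.5(a).
- Between each retained cube and its reduced copy $\tilde Q$ use $\Psi\circ F$, with $F$ from Lemma 2.5(b).
- On $\tilde Q$ use $\tilde p\circ\omega_{\tilde Q}^{\tilde\tau}$.

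The map remains continuous, and is unchanged on the boundaries of the original cubes. We are left with a $\tilde\tau$-stock of volume $W$ carrying $\tilde p$. The removed part has volume $V-W$, and on it the map has the same law as $\Psi$. The map is never changed there again.

*The recursion.* A *stock for $e$* is a $\tau_{e^*}$-stock of volume $v_e$ carrying $p_{e^*}$. We start with the map $p_o\circ\omega_{I^m}^{\tau_o}$, which makes $\{I^m\}$ a stock for $o$.

Suppose we have a stock for $e$. If $e$ has no children, peel it down to volume $0$ using $\Psi_e$. Otherwise let $e_1,\dots,e_l$ be its children, where $l\le n+1$, and proceed in three steps.

1. Peel off volume $w_e/2$ using $\Psi_e$. This leaves a $\tau_e$-stock carrying $p_e$, of volume $\sum_iv_{e_i}+w_e/2$.

2. Apply Lemma 2.4(a) $l-1$ times, aiming at the volumes $v_{e_i}+w_e/(2l)$. By (10), each error is at most $l(2\tau_e)^m\le w_e/(4l)$. So the resulting stocks have volumes $v_{e_i}+\alpha_i$, where $\alpha_i\ge w_e/(4l)$ and $\sum_i\alpha_i=w_e/2$.

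3. Peel off volume $\alpha_i$ from the $i$th stock, keeping the scale $\tau_e$ and using $(t,u)\mapsto\Psi_e(|2t-1|,u)$. This strip runs from $p_e$ to $p_e$ and has the same law as $\Psi_e$. What remains is a stock for $e_i$.

In steps 1 and 3 we have $V\le v_e$, and both $W$ and $V-W$ are at least a constant times $w_e$. So (10) gives the hypotheses of Lemma 2.4(b), for a sufficiently small $\varepsilon$ independent of $e$. The total volume removed in treating $e$ is exactly $w_e$, and on it the map has the law of $\Psi_e$.

*The limit.* Let $f_j$ be the map after $j$ generations have been treated. It is continuous and consists of finitely many polyhedral pieces. On each piece its local Lipschitz constant is at most $Cr_e/\tau_e=C\Lambda/\varepsilon$. It takes values in $S$, so by following segments we see that it is $C\Lambda/\varepsilon$-Lipschitz for $d_S$.

The unions of the remaining stocks decrease with $j$. Their volumes are tails of the series $\sum w_e=1$, and so tend to $0$. Hence $f_j(x)$ is eventually constant for almost every $x$. The limit is $C\Lambda/\varepsilon$-Lipschitz, and by (5) its law is $\sum w_e\operatorname{law}(\Psi_e)=\pi$. ∎

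**Corollary 2.6.** Let $S\subset\mathbf R^n$ be a bounded $\delta$-hyperbolic domain. There is a Lipschitz map with law $\pi$ from some $m$-dimensional convex body to $S$ if and only if $m\ge n$ and $h_m(S)>0$. In that case the body can be taken to be a cube.

**Proof.** A Lipschitz image of a body of dimension less than $n$ has volume zero. For $m\ge n$, necessity follows from (2) and sufficiency from Theorem 2.3. ∎

### 2.3. *Extension to unbounded dimension.*

**Theorem 2.7.** For every bounded $\delta$-hyperbolic domain $S\subset\mathbf R^n$,

$$\frac c{h_\infty(S)}\le L_\infty(S)\le\frac{C(n,\delta)}{h_\infty(S)},$$

where $c$ is the constant in (C). The upper bound does not use (C), and holds with cross-polytopes as the convex bodies.

**Proof.** The lower bound is Proposition 1.2. For the upper bound, keep finitely many generations of the tree and renormalize the weights to sum to 1. The mixture in (5) is then as close to $\pi$ in total variation as we wish. Since $m'=1$, inequality (6) still holds.

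Form a metric tree with one edge $\{(e,t):t\in I\}$ for each $e$, gluing $(e,1)$ to the initial points of the edges of its children. Let $\mu$ have density $w_e$ on edge $e$. The mass beyond the point $\xi=(e,t)$ is $V(\xi)=v_e-w_et$. Give the tree the new length element

$$ds=\Big|d\log\frac V{1-V}\Big|=\frac{w_e\,dt}{V(1-V)}\ge\frac{w_e}{v_e}\,dt\ge\frac{r_e}\Lambda\,dt. \tag{11}$$

Let $D$ be the resulting distance. The leaves and the initial point of the root edge now lie at infinity. We remove them and call them *ends*.

For each end $\ell$, let $\beta_\ell$ be a function on the tree that decreases at rate $1/2$ along every ray toward $\ell$. We choose the additive constants so that, at every interior point $\xi$ of an edge,

$$\frac{\sum_{\ell\text{ beyond }\xi}\exp\beta_\ell(\xi)}{\sum_\ell\exp\beta_\ell(\xi)}=V(\xi). \tag{12}$$

To do so, fix $\xi_0$ inside the root edge. Give the root end the weight $1-V(\xi_0)$. Distribute the weight $V(\xi_0)$ among the leaves, dividing at each vertex in proportion to the numbers $v_{e_i}$ of its children. Let $\exp\beta_\ell(\xi_0)$ be the weight of $\ell$.

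Then (12) holds at $\xi_0$. It persists along edges, because the log-odds of both sides change at the same rate. It also persists across a vertex. Indeed, the weights of all leaves beyond that vertex have been multiplied by the same factor on the way from $\xi_0$, so its branches still have weights proportional to the $v_{e_i}$.

For a real vector $G=(G_\ell)$, put

$$\Phi_G(\xi)=\max_\ell\big(G_\ell+\beta_\ell(\xi)\big).$$

This function tends to infinity at the ends. Along geodesics it is convex, with slopes $\pm1/2$. So it has a unique minimizer $\xi(G)$, and

$$\Phi_G(\xi)=\min\Phi_G+\tfrac12D(\xi,\xi(G)).$$

Apply this to two vectors $G,\tilde G$, each at the minimizer of the other, and add. We obtain

$$D(\xi(G),\xi(\tilde G))\le2\|G-\tilde G\|_\infty. \tag{13}$$

Now let the $G_\ell$ be independent Gumbel variables, with distribution function $\exp(-\exp(-x))$. By the classical Gumbel-max identity, the maximum defining $\Phi_G(\xi)$ is attained at $\ell$ with probability proportional to $\exp\beta_\ell(\xi)$. Almost surely, $\xi(G)$ lies beyond $\xi$ exactly when the maximizing end does. By (12), $\xi(G)$ has law $\mu$.

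For $u\in I^{n-1}$, define

$$f(G,u)=\Psi_e(t,u),\qquad\text{where }\xi(G)=(e,t).$$

The ports agree at the vertices, so $f$ is well defined and continuous. By (5), (11) and (13), it is $C\Lambda$-Lipschitz in $G$. It is also $C\Lambda$-Lipschitz in $u$, because (6) gives $r_e\le\Lambda$. For $u$ uniform and independent of $G$, its law is $\sum w_e\operatorname{law}(\Psi_e)$.

Both the Gumbel law and the uniform law have density at least $\frac12\min\{F,1-F\}$ on their supports, where $F$ is the distribution function. So each is the image of the two-sided exponential law of variance 1 under a monotone map with universal Lipschitz constant. We may therefore regard $f$ as a $C\Lambda$-Lipschitz function of some finite number $N$ of independent variables with that exponential law.

Finally, the cross-polytope $\{\|x\|_1\le R_j\}\subset\mathbf R^j$ is isotropic for $R_j^2=(j+1)(j+2)/2$. Its first $N$ coordinates have density proportional to $(1-\|x\|_1/R_j)_+^{j-N}$. As $j\to\infty$, this converges in total variation to the density proportional to $\exp(-\sqrt2\|x\|_1)$. Composing $f$ with the projection onto these coordinates completes the proof. ∎

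**Remarks.** 1. For simply connected planar domains, the constants in Theorem 2.3 depend only on $m$, and those in Theorem 2.7 are universal. No regularity of the boundary is assumed.

2. For cross-polytopes, (C) is a theorem of Sodin (2008). If $L_\infty$ is defined using cross-polytopes only, both halves of Theorem 2.7 therefore rest on published results.

3. We have not optimized the dependence of the constants on $n$ and $m$.

## 3. Examples.

**Example 3.1.** Cusps and the crescent.

(a) Let $S=\{0<x<1,\ |y|<x^\alpha\}$ with $\alpha\ge1$. The cut at $x=t$ has length of order $t^\alpha$ and cuts off area of order $t^{\alpha+1}$. It is classical that $h_m(S)>0$ exactly when $m\ge\alpha+1$ (Maz'ya (2011)). By Corollary 2.6, the least dimension of a convex body with a Lipschitz map of law $\pi$ is $\lceil\alpha+1\rceil$.

(b) The crescent of Yuen's Example 3.4(b) is $aS$, where

$$S=\{\tfrac12\sqrt{1-x^2}<y<\sqrt{1-x^2}\}.$$

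At height $y$ near either tip its width has order $y^2$, and elsewhere its boundary is smooth. So it has two cusps with $\alpha=2$, and the least dimension is 3. In particular, no measure-preserving map from a planar convex body onto the crescent is Lipschitz.

Proposition 1.1 with $m=3$ and $b=O(a)$ gives $k\ge ca^{-2}$ for $a\ge1$, in place of the order $a^{-4}$ in Yuen (1997). We do not claim that this exponent is sharp.

**Example 3.2.** Rooms and passages.

Let $\beta>1$. Along one side of the unit square, attach well separated square rooms of side $s_j=4^{-j}$, $j\ge1$, through square passages of side $s_j^\beta$. The resulting domain $S$ is simply connected.

Cutting the $j$th passage shows that $h_m(S)>0$ requires $s_j^{2/m'}\le Cs_j^\beta$ for all $j$, that is, $\beta\le2-2/m$. This condition is also sufficient. Let $D_j$ consist of the $j$th room, its passage, and an adjacent square of side $s_j$ inside the unit square. Chaining the Sobolev–Poincaré inequality on squares gives

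$$\inf_c\|u-c\|_{L^{m'}(D_j)}\le C\big(1+s_j^{2/m'-\beta}\big)\int_{D_j}|\nabla u|.$$

The $D_j$ are disjoint, and a fixed fraction of each lies in the unit square. Summing, and using the inequality on the unit square, gives (1).

There are therefore three cases.

- If $\beta<2$, the least dimension is $\lceil2/(2-\beta)\rceil$. Thus every $m\ge3$ occurs for some planar domain of this form.
- If $\beta=2$, no convex body of any dimension has a Lipschitz map with law $\pi$, but $L_\infty(S)<\infty$.
- If $\beta>2$, then $L_\infty(S)=\infty$ as well.

**Example 3.3.** The constants must depend on $\delta$.

Divide the open unit square into $N^2$ equal cells, and remove from each the closed concentric square of half the side. Call the result $S_N$. Functions extend across the holes with $\int|\nabla u|$ increased by a factor independent of $N$. Hence $h_m(S_N)\ge h_2(S_N)\ge c$. We show that nevertheless $L_m(S_N)\ge cN$ for large $N$ and all $2\le m\le\infty$, using (C) when $m=\infty$.

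Let $f:K\to S_N$ be $L$-Lipschitz, with law within $N^{-2}$ of $\pi$. Compose it with the radial projection from the centres of the cells onto the grid lines. The result extends to a $CL$-Lipschitz map on $K$. Since $K$ is convex, this lifts to a $CL$-Lipschitz map $\tilde f$ into the universal cover of the grid, which is a tree of degree at most 4.

Let $o$ be a median of the law of $\tilde f$, so that each branch at $o$ has mass at most $1/2$. The ball of radius $1/N$ about $o$ has mass at most $C/N^2$. So for large $N$ some branch has mass at least $1/5$ outside this ball. Let $u=\min\{1,N\operatorname{dist}(\cdot,o)\}$ on that branch, and $u=0$ elsewhere. Applying (1) on $K$ to $u\circ\tilde f$ gives

$$h_\infty(K)/5\le CLN\cdot N^{-2}.$$

Since $h_\infty(K)\ge c$ for unit cubes and for isotropic bodies, we get $L\ge cN$.
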